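# Estimating the smoothness of tame densities with wavelets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density on $\mathbb R^d$ is called tame if it is definable in some o-minimal structure. This includes all densities given piecewise by finite formulas in polynomials, real powers, exponentials and logarithms. Let $f$ be tame, with a finite moment of some positive order and with Besov smoothness $s$ in $L^p$, $1\le p\le\infty$. Take any continuous, compactly supported orthonormal wavelet with $N$ vanishing moments. We prove that if $0<s<N-1$, then the normalized $\ell^p$ norm of the coefficients of $f$ on every large level $j$ has exact order $2^{-js}\ell(2^{-j})$, where $\ell$ is slowly varying. Hence the one-level wavelet estimator of $s$ is strongly consistent. It also leads to adaptive confidence sets, asymptotically valid for each such density, which need no self-similarity constant. In contrast, no estimator of the smoothness is consistent on all mixtures of two tame densities.

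**Mathematics Subject Classification.** 62G05, 62G07, 42C40, 03C64.

**Keywords and phrases.** Smoothness parameter, wavelets, Besov spaces, o-minimal structures, self-similarity.

## 1. Introduction

Let $1\le p\le\infty$ and $f\in L^p(\mathbb R^d)$. Throughout, $L^\infty$ is read as the space of bounded continuous functions. The smoothness parameter of $f$ is
$$s_p^*=s_p^*(f)=\sup\{s>0:\ f\in B^s_{p\infty}(\mathbb R^d)\},\qquad \sup\emptyset=0 .$$
We ask for which densities it can be recovered from an i.i.d. sample.

Extending [13], Dziedziul and Ćmiel [12] studied, for $d=1$, an estimator built from one level of empirical wavelet coefficients. In general only its lower limit equals $s_p^*$. They obtained a true limit when the density is smooth apart from finitely many jumps of a derivative. For this they assumed that the wavelet has no zeros near the left end of its support, which they checked numerically for DB2–DB20. The smoothness test of [4] uses the same class and the same assumption, and another numerically verified non-vanishing condition appears in [20]. The authors of [12] expected estimation to be impossible in general, and looked for classes on which it is possible.

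The same difficulty arises for adaptive confidence sets. These do not exist over full smoothness classes [17], so one assumes that the approximation error of $f$ decays regularly. This is the role of the self-similarity conditions of [3, 14, 19] and of the polished tail condition of [23]. To our knowledge, such conditions have been verified for generic or random functions, for very smooth functions, and for particular types of singularities.

We show that regular decay holds for a class defined without any reference to scales or singularities: the *tame* functions, that is, those definable in an o-minimal structure. The gamma, beta, Weibull, Pareto, Dirichlet and Wishart densities are tame. So are their truncations to semialgebraic sets, and finite mixtures of all these. The singular set of a tame density may have corners and cusps, and the order of the singularity may vary along it.

Our main result is Theorem 3.1. Let $f$ be a tame density with a finite moment of some positive order. Let the wavelet be continuous, compactly supported and orthonormal, with $N$ vanishing moments. If $0<s_p^*<N-1$, then for all large $j$
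$$2^{jd(1/2-1/p)}\|\beta_{j\cdot}\|_p\ \asymp\ \|f-P_jf\|_p\ \asymp\ 2^{-js_p^*}\ell(2^{-j}), \tag{1.1}$$
with $\ell$ slowly varying. Here $\beta_{j\cdot}$ are the coefficients of $f$ on level $j$, and $P_j$ is the multiresolution projection. Nothing is assumed about the zeros of the wavelet. It follows that the estimator of [12] is strongly consistent for all these densities, in every dimension. The statistician does not have to know the o-minimal structure.

O-minimality cannot be applied directly to the left side of (1.1), which involves integrals and a sum over a lattice. We first prove that volumes of definable families of polynomial size vary regularly, unless they decay faster than every power. This shows that if $f$ is nearly invisible on a sequence of levels, then some blow-up of $f$ is exactly invisible at every scale, on suitably shifted grids. An algebraic argument then forces the blow-up to be a polynomial, which gives a contradiction.

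Section 2 establishes regular variation of the modulus of smoothness, and Section 3 proves (1.1). Section 4 treats estimation and confidence sets. Section 5 shows that consistency is lost for mixtures of two tame densities, which may come from different structures.

## 2. The smoothness parameter

Let $\phi,\psi$ be a real, continuous, compactly supported orthonormal scaling function and wavelet:
$$\phi(x)=\sum_{k=0}^Lh_k\phi(2x-k),\qquad \psi(x)=\sum_{k=0}^Lg_k\phi(2x-k),\qquad g_k=(-1)^kh_{L-k},$$
with $h_0h_L\ne0$ and $\int\phi=1$. Both vanish outside $[0,L]$. Let $N$ be the least integer with $\int x^N\psi\neq0$. We assume $N\ge2$ and put
$$r=N-1 .$$
All Daubechies wavelets other than Haar are allowed. We use two standard properties [7]:
$$\hat\phi \text{ vanishes to order at least } N \text{ on } 2\pi\mathbb Z\setminus\{0\},\qquad |\hat\phi(\xi)|^2=1+O(\xi^{2N}). \tag{2.1}$$

Put $\psi^0=\phi$, $\psi^1=\psi$, and $\psi^e(x)=\prod_i\psi^{e_i}(x_i)$ for $e\in\{0,1\}^d\setminus\{0\}$. We write
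$$\psi^e_{jk}(x)=2^{jd/2}\psi^e(2^jx-k),\qquad \beta^e_{jk}=\int f\psi^e_{jk},\qquad b_j=2^{jd(1/2-1/p)}\|\beta_{j\cdot}\|_p ,$$
where the $\ell^p$ norm runs over $e$ and $k\in\mathbb Z^d$.

Let $I=[-\frac12,\frac12]^d$, let $\Pi$ be the space of polynomials of total degree less than $r$, and let $\Delta^r_h$ be the $r$-th difference with step $h$. We use the averaged modulus of smoothness
$$w(t)=w(f,t)=\|\Delta^r_{tu}f(x)\|_{L^p(\mathbb R^d\times I,\ dx\,du)} .$$
It is equivalent to the usual modulus $\omega_r(f,t)_p$ [9]. So for $0<\sigma<r$ we have $f\in B^\sigma_{p\infty}$ if and only if $w(t)=O(t^\sigma)$.

We need three classical inequalities, whose constants do not depend on the function. The first is Jackson's inequality [5]:
$$c\,b_j\le\|f-P_jf\|_p\le C_0\,w(2^{-j}). \tag{2.2}$$
The second is Whitney's inequality [9]. For a cube $J$ of side $\delta$,
$$\inf_{P\in\Pi}\|F-P\|_{L^p(J)}\le C\|\Delta^r_{\delta u}F(y)\|_{L^p(J\times I)} . \tag{2.3}$$
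Finally, if a signed measure $\mu$ on a cube of side $\delta$ annihilates $\Pi$, then
$$\Big\|\int f(\cdot+y)\,d\mu(y)\Big\|_p\le C\|\mu\|\,w(\delta). \tag{2.4}$$
Indeed, by [15] we can write $f=f_1+f_2$ with $\|f_1\|_p+\delta^r\|\nabla^rf_2\|_p\le Cw(\delta)$, and apply Taylor's formula to $f_2$.

An *o-minimal structure* consists of a Boolean algebra of subsets of $\mathbb R^n$ for each $n$, whose members are called *definable*. It contains the semialgebraic sets and is closed under products and projections. Its definable subsets of $\mathbb R$ are finite unions of points and intervals. A function is definable if its graph is, and it is *tame* if it is definable in some o-minimal structure.

We use the following facts. For (O1)–(O3) see [10, 11].

* **(O1)** Suprema and infima of definable families are definable, and so are the lengths of one-dimensional fibres. A point can be chosen definably from each member of a definable family of nonempty sets.
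* **(O2)** A definable function on $(a,\infty)$ is eventually $C^1$ and monotone, and its derivative is definable.
* **(O3)** A definable function on $\mathbb R^d$ is $C^N$ outside a closed definable set $S$ of dimension less than $d$. Outside a closed definable set $S'\subset S$ of dimension at most $d-2$, the set $S$ is an embedded $C^1$ hypersurface. Removing $S'$ disconnects no connected open set. (For $d=1$, $S$ is finite and $S'$ is empty.)
* **(O4)** Every o-minimal structure is contained in one that defines $\exp$ [22]. We work in such a structure.
* **(O5)** If $G$ is definable and $G(c_n,\cdot)\to F$ almost everywhere, then $F$ equals a definable function almost everywhere.

Fact (O5) follows from the Marker–Steinhorn theorem that types over $\mathbb R$ are definable [18]. By that theorem, for a nonprincipal ultrafilter $\mathcal U$ the set $\{(y,z):\{n:G(c_n,y)<z\}\in\mathcal U\}$ is definable. The infimum of its fibre over $y$ is $F(y)$ for almost every $y$.

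A function $V$, positive for small $t$, is *regularly varying* with index $\alpha$ if $V(\lambda t)/V(t)\to\lambda^\alpha$ as $t\downarrow0$, for every $\lambda>0$. Then $V(t)=t^{\alpha+o(1)}$. For $\alpha=0$ it is *slowly varying*. We call $V\ge0$ *negligible* if $V(t)=O(t^K)$ for every $K$.

For globally subanalytic families the next lemma follows from the finer results of [6]. We need it in an arbitrary structure.

**Lemma 2.1.** *Let $A_t\subset\mathbb R^n$, $n\ge2$, be a definable family with $A_t\subset[-t^{-M},t^{-M}]^n$ for some $M$ and all small $t$. Then its volume $V(t)$ is negligible or regularly varying.*

*Proof.* An affine change of variables multiplies $V$ by a constant times a power of $t$, so we may assume $A_t\subset(0,1)^n$.

For $i=1,\dots,n$ in turn, replace each section parallel to the $i$-th axis by the interval $(0,\text{its length})$. This one-sided Steiner symmetrization preserves volume and definability. It also preserves the property of being closed under decreasing another coordinate. So we may assume that $x\in A_t$ and $0<x_i'\le x_i$ for all $i$ imply $x'\in A_t$. Either $A_t$ is empty for all small $t$, and we are done, or it is nonempty for all small $t$.

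Put $\tau=\log(1/t)$ and $E=\{v\in\mathbb R^n:\sum v_i=0\}$, with the maximum norm. Use the coordinates $x_i=\exp(-v_i-y/n)$, where $v\in E$ and $y\in\mathbb R$. Let $U(\tau,v)$ be the infimum of those $y$ for which $x\in A_t$. The function $U$ is finite and definable, and
$$U(\tau,v)\ge|v|,\qquad |U(\tau,v)-U(\tau,v')|\le n|v-v'|,\qquad V(t)=c_n\int_Ee^{-U(\tau,v)}dv .$$
Let $m(\tau)=\min_vU(\tau,v)$. By (O2), $m(\tau)/\tau$ tends to some $\alpha\in[0,\infty]$. The two bounds on $U$ give
$$\int_Ee^{-U}dv\ge ce^{-m(\tau)},\qquad \int_{U\ge y}e^{-U}dv\le C(1+y)^{n-1}e^{-y}\quad(y\ge0).$$
If $\alpha=\infty$, then $V$ is negligible. Otherwise let $\pi_\tau$ be the probability measure with density proportional to $e^{-U(\tau,\cdot)}$. Then $U/\tau\to\alpha$ in $\pi_\tau$-probability. In particular $\pi_\tau(E_\tau)\to1$, where $E_\tau=\{|v|\le(\alpha+1)\tau\}$.

Fix $c>0$ and put $\kappa=1+c/\tau$. We claim that
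$$\sup_{v\in E_\tau}|U(\kappa\tau,\kappa v)-\kappa U(\tau,v)|\to0 . \tag{2.5}$$
By (O1) and (O2) it suffices to check this along each definable curve $v(\tau)\in E_\tau$. If $g$ is definable and $g(\tau)=O(\tau)$, then $g'(\tau)$ and $g(\tau)/\tau$ have the same finite limit. The mean value theorem then gives $g(\tau+c)-\kappa g(\tau)\to0$. Apply this to the coordinates of $v(\tau)$ and to $U(\tau,v(\tau))$, all of which are $O(\tau)$. Using the Lipschitz bound we get
$$U(\kappa\tau,\kappa v(\tau))=U(\tau+c,v(\tau+c))+o(1)=\kappa U(\tau,v(\tau))+o(1),$$
which proves (2.5).

Since $E_{\kappa\tau}=\kappa E_\tau$, it follows that
$$V(e^{-c}t)\sim c_n\kappa^{n-1}\int_{E_\tau}e^{-U(\kappa\tau,\kappa v)}dv\sim V(t)\int_{E_\tau}e^{-cU/\tau}d\pi_\tau\sim e^{-c\alpha}V(t).\qquad\square$$

**Corollary 2.2.** *Let $g(t,x)\ge0$ be definable on $(0,1)\times\mathbb R^n$, and let $\sup_t\int g\,(1+|x|+g)^\vartheta dx<\infty$ for some $\vartheta>0$. Then $V(t)=\int g(t,x)\,dx$ is negligible or regularly varying.*

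*Proof.* Let $V_M(t)$ be the volume of the part of $\{(x,z):0<z<g(t,x)\}$ inside $[-t^{-M},t^{-M}]^{n+1}$. By Markov's inequality $V-V_M=O(t^{M\vartheta})$. If $V$ is not negligible, then $V(t)\ge t^K$ for some $K$, along a sequence $t\to0$. Choose $M>0$ with $M\vartheta>K$. By Lemma 2.1, $V_M$ is regularly varying with index at most $K$. Hence $V\sim V_M$. $\square$

Our standing assumption is the following.

**(A)** The function $f\in L^p(\mathbb R^d)$ is tame and not almost everywhere zero, $\int|f(x)|(1+|x|)^\eta dx<\infty$ for some $\eta>0$, and $s_p^*(f)>0$.

Under (A) we write $s=\min\{s_p^*,r\}$.

**Theorem 2.3.** *Assume* (A).

(a) *The modulus $w$ is regularly varying with index $s$.*

(b) *Let $y_1,\dots,y_k\in\mathbb R^d$, and let $\Theta$ be semialgebraic with $0\le\Theta(z)\le C|z|$. Put $D(t)=\|\Theta(f(\cdot+ty_1),\dots,f(\cdot+ty_k))\|_p$. If $D=O(w)$, then for every $\lambda>0$*
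$$D(\lambda t)=\lambda^sD(t)+o(w(t)).$$

*Proof.* We first show that each of $w$ and $D$ is negligible or regularly varying. For $p=\infty$ they are bounded definable functions, and we apply Lemma 2.1 to rectangles with these areas.

Let $p<\infty$. Since $s_p^*>0$, the embedding theorem gives $f\in L^q$ for some $q>p$. For small $\varepsilon>0$, Hölder's inequality gives
$$\int|f|^p|x|^{\varepsilon\eta}\le\Big(\int|f||x|^\eta\Big)^\varepsilon\Big(\int|f|^{(p-\varepsilon)/(1-\varepsilon)}\Big)^{1-\varepsilon}<\infty .$$
So Corollary 2.2 applies to $w^p$ and $D^p$.

As $f$ is not a polynomial, $0<\omega_r(f,1)_p\le(1+1/t)^r\omega_r(f,t)_p$. Hence $w$ is regularly varying with index at most $r$. The description of $B^\sigma_{p\infty}$ by $w$ shows that the index is $s$. This proves (a).

If $D=O(w)$, then either $D$ is regularly varying with index $s$, or $D=o(w)$. In both cases (b) follows. $\square$

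## 3. Tame function case

**Theorem 3.1.** *Assume* (A) *and $s_p^*<r=N-1$. Then $\ell(t)=t^{-s_p^*}w(t)$ is slowly varying, and for all large $j$*
$$b_j\asymp\|f-P_jf\|_p\asymp2^{-js_p^*}\ell(2^{-j}).$$
*The constants and the first admissible level may depend on $f$, $p$ and the wavelet.*

By (2.2) and Theorem 2.3, only the bound $b_j\ge c\,w(2^{-j})$ remains to be proved. We begin with truncated powers, where $x_+^0$ means $\mathbf 1_{x>0}$. Let
$$Z_m=\Big\{a\in\mathbb R:\ \int(x-a)_+^m\psi(x-k)\,dx=0\ \text{ for all }k\in\mathbb Z\Big\}.$$

**Lemma 3.2.** *The set $Z_m$ is empty for $0\le m\le N-2$, and $Z_{N-1}$ is at most countable.*

*Proof.* Let $m\le N-1$. Let $B$ be the cardinal B-spline on $[0,m+1]$, that is, the backward difference of order $m+1$ of $x_+^m/m!$. Put
$$\theta(y)=\int B(x+y)\phi(x)\,dx,\qquad R_a(z)=\sum_k\theta(k-a)z^k .$$
The function $\theta$ is continuous, has integral one, and vanishes outside $(-L,m+1)$. By (2.1), $\hat\theta(\xi)=\hat B(\xi)\hat\phi(-\xi)$ vanishes to order at least $N+m+1$ on $2\pi\mathbb Z\setminus\{0\}$. Poisson summation gives, for every $a$,
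$$\sum_k(k-a)^i\theta(k-a)=\int y^i\theta(y)\,dy,\qquad 0\le i\le N+m. \tag{3.1}$$
In particular $R_a(1)=1$.

Let $a\in Z_m$ and $F(x)=(x-a)_+^m/m!$. Put $c_k=\int F(x)\phi(x-k)dx$ and $c_k'=2\int F(x)\phi(2x-k)dx$. Both sequences vanish for large negative $k$, and
$$(1-z)^{m+1}\sum c_kz^k=R_a(z),\qquad(1-z)^{m+1}\sum c'_kz^k=2^{-m}R_{2a}(z).$$
The wavelet coefficients of $F$ on level zero vanish, so the reconstruction formula reads $c_k'=\sum_lh_{k-2l}c_l$. With $H(z)=\sum h_kz^k$ this becomes
$$2^{-m}(1+z)^{m+1}R_{2a}(z)=H(z)R_a(z^2).$$
Define the span of a Laurent polynomial as the difference of its extreme exponents. The support of $\theta$ shows that $R_{2a}$ has span at most $L+m$. Hence $L+2\operatorname{span}R_a\le L+2m+1$, and $\operatorname{span}R_a\le m$. So $\theta(k-a)=0$ unless $k_0\le k\le k_0+m$, for some integer $k_0$.

By (3.1) we obtain
$$\int\prod_{i=0}^m(y+a-k_0-i)\,\theta(y)\,dy=0 .$$
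This is a fixed monic polynomial equation in $a-k_0$. Therefore $Z_m$ is at most countable.

Now let $m\le N-2$. The bound on the span gives $|R_a(e^{-2iu})|^2=q(\sin^2u)$ for a polynomial $q$ of degree at most $m$. Both $N+m+1$ and $2N$ are at least $2m+3$, so (3.1) and (2.1) yield
$$q(\sin^2u)=(\sin u/u)^{2m+2}+O(u^{2m+3}).$$
Consequently
$$\frac{q(\sin^2u)\cos u}{\sin^{2m+3}u}=\frac{\cot u}{u^{2m+2}}+O(1).$$
The left side is a linear combination of the derivatives of $\sin^{-2i}u$, $1\le i\le m+1$, so its residue at zero vanishes. The residue of the right side is $-2\zeta(2m+2)/\pi^{2m+2}\neq0$. Thus $Z_m$ is empty. $\square$

Call $F\in L^1_{\rm loc}(\mathbb R^d)$ *hidden* if there is $a\in\mathbb R^d$ such that $\int F(y+a)\psi^e(y-k)\,dy=0$ for all $e$ and $k$. For $K\in\mathbb N$ let
$$T_K(F)=\min_{a\in[0,1]^d}\ \max_{e,\ |k|_\infty\le K}\Big|\int F(y+a)\psi^e(y-k)\,dy\Big| .$$
By compactness, $F$ is hidden if and only if $T_K(F)=0$ for every $K$. So the hidden functions form a closed subset of $L^1_{\rm loc}$. This set is invariant under translations, under multiplication by constants, and under addition of polynomials of degree less than $N$ in each variable.

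**Lemma 3.3.** *Let $\nu\in\mathbb R^d\setminus\{0\}$ and let $m\ge0$ be an integer. If $\langle\nu,x\rangle_+^m$ is hidden, then $\nu$ is parallel to a coordinate axis.*

*Proof.* Suppose that $\nu_1\nu_2\ne0$. After possibly exchanging these two coordinates, the closure of $G=2\nu_1\mathbb Z+\nu_2\mathbb Z$ contains $\nu_1\mathbb Z$. Indeed, if $\nu_1/\nu_2$ is irrational, then $G$ is dense. Otherwise $(\nu_1,\nu_2)=c(n_1,n_2)$ with coprime integers $n_1,n_2$. We may take $n_2$ odd, and then $G=c\mathbb Z$.

Let $a$ be the hiding shift and put
$$u(z)=\int(\langle\nu,y+2a\rangle+z)_+^m\prod_i\phi(y_i)\,dy .$$
This function is continuous, vanishes for large negative $z$, and satisfies $u(z)/z^m\to1$ as $z\to\infty$.

Each function $\psi(y_1-k_1)\phi(2y_2-k_2)\prod_{i\ge3}\phi(2y_i)$ is a finite linear combination of the functions $\psi^e(y-k)$. Expanding $\psi$ by its two-scale relation, we get
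$$\sum_{l=0}^Lg_l\,u(z+l\nu_1)=0$$
for $z\in G$, and hence for $z\in\nu_1\mathbb Z$. So the sequence $u(k\nu_1)$ satisfies a linear recurrence with $g_0g_L\ne0$ and vanishes on a half-line. It must vanish identically, which is a contradiction. $\square$

**Lemma 3.4.** *Let $F\in L^1_{\rm loc}(\mathbb R^d)$ be definable, and let $F(\lambda\,\cdot)$ be hidden for every $\lambda>0$. Suppose that*
$$\inf_{P\in\Pi}\|F(R\,\cdot)-P\|_{L^1(I)}=o(R^r)\qquad\text{as }R=2^l\to\infty. \tag{3.2}$$
*Then $F$ equals an element of $\Pi$ almost everywhere.*

*Proof.* Fix a hiding shift $a(\lambda)$ for each $F(\lambda\,\cdot)$, and take $S,S'$ from (O3). Write $\Psi_i(y)=\psi(y_i)\prod_{l\ne i}\phi(y_l)$.

*Step 1: $F$ is piecewise polynomial.* Let $x\notin S$. For small $\lambda$ choose $k$ such that $x_\lambda=\lambda(a(\lambda)+k)=x+O(\lambda)$. Taylor's formula in the $i$-th variable gives
$$0=\int F(x_\lambda+\lambda y)\Psi_i(y)\,dy=\lambda^N\Big(\frac{\partial_i^NF(x)}{N!}\int y^N\psi(y)\,dy+o(1)\Big).$$
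So $\partial_i^NF=0$ outside $S$ for every $i$. On each component of $\mathbb R^d\setminus S$, the function $F$ is therefore a polynomial of degree less than $N$ in each variable.

*Step 2: the interfaces are flat.* Near a point of $S\setminus S'$, the function $F$ equals polynomials $P_+$ and $P_-$ on the two sides of $S$. Let $\Gamma$ be the set of those points for which $D=P_+-P_-$ is not the zero polynomial. Call $x_0\in\Gamma$ *regular* if the order of vanishing of $D$ is constant on $\Gamma$ near $x_0$. This order is an upper semicontinuous function with values in the nonnegative integers. So the regular points are open and dense in $\Gamma$.

Let $x_0$ be regular, with order $m$ and unit normal $\nu$ pointing to the side of $P_+$. The derivatives of $D$ of order less than $m$ vanish on $\Gamma$ near $x_0$. Differentiating them tangentially shows that the lowest homogeneous part of $D(x_0+y)$ is $c\langle\nu,y\rangle^m$ with $c\ne0$. Hence
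$$\lambda^{-m}(F-P_-)(x_0+\lambda y)\to c\langle\nu,y\rangle^m_+\quad\text{in }L^1_{\rm loc}\text{ as }\lambda\to0,$$
and the limit is hidden. By Lemma 3.3 we may label the sides so that $\nu$ is the $i$-th coordinate vector, for some $i$. Step 1 gives $m\le N-1$. Testing against the translates of $\Psi_i$ gives $Z_m\neq\emptyset$, so $m=N-1$ by Lemma 3.2.

The same holds at nearby points of $\Gamma$, and the normal is continuous. So near $x_0$ the set $\Gamma$ is a piece of a hyperplane $\{x_i=\kappa\}$, and
$$F-P_-=(x_i-\kappa)_+^{N-1}q(x), \tag{3.3}$$
where $q$ is a polynomial independent of $x_i$ with $q(x_0)\ne0$.

*Step 3: there is at most one hyperplane in each direction.* Put $b=\kappa/\lambda-a_i(\lambda)$. Take an integer $k_i$ with $b\in[k_i,k_i+L]$. Choose the other coordinates of $k$ so that $\lambda(a(\lambda)+k)=x_0+O(\lambda)$. For small $\lambda$, (3.3) gives
$$0=\int F(\lambda(y+a(\lambda)))\Psi_i(y-k)\,dy=\lambda^{N-1}(q(x_0)+o(1))\int(y-b)_+^{N-1}\psi(y-k_i)\,dy .$$
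For all other $k_i$ the last integral vanishes by the support and moment conditions. Thus $\kappa/\lambda-a_i(\lambda)\in Z_{N-1}$ for all small $\lambda$.

Suppose that two regular points gave $\kappa\ne\kappa'$ with the same $i$. Then $(\kappa-\kappa')/\lambda$ would belong to the countable set $Z_{N-1}-Z_{N-1}$ for all small $\lambda$, which is impossible. By density of the regular points, $\Gamma\subset\bigcup_i\{x_i=\kappa_i\}$ for some $\kappa_1,\dots,\kappa_d$.

*Step 4: the growth condition.* These hyperplanes bound $2^d$ open orthants, each of which stays connected when $S'$ is removed. So on each orthant $F$ equals one polynomial almost everywhere. Suppose that one of these polynomials has degree $n\ge r$. Then on some cube in $I$, the function $R^{-n}F(R\,\cdot)$ converges to a nonzero homogeneous polynomial of degree $n$. This contradicts (3.2). So all the polynomials belong to $\Pi$.

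If the polynomials on two adjacent orthants differed, their common face would contain a regular point. By (3.3) their difference would have degree at least $N-1=r$, which is impossible. Hence they all coincide. $\square$

We now return to $f$. Write $f_{x,t}(y)=f(x+ty)$ and
$$M_{R,\delta}(F)=\|(\Delta^r_{\delta u}F)(Ry)\|_{L^p(I\times I,\ dy\,du)},\qquad W_K(t)=\|T_K(f_{x,t})\|_{L^p(dx)} .$$
By Fubini's theorem and translation invariance,
$$\|M_{R,\delta}(f_{x,t})\|_{L^p(dx)}=w(\delta t). \tag{3.4}$$

Let $t=2^{-j}$. In the definition of $T_K(f_{x,t})$ choose $a$ with $x/t+a=k_0\in\mathbb Z^d$. The integrals then become $2^{jd/2}\beta^e_{j,k_0+k}$. Each $k_0$ corresponds to a cube of points $x$ of volume $2^{-jd}$, so
$$W_K(2^{-j})\le C_K\,b_j . \tag{3.5}$$

**Lemma 3.5.** *Under* (A), *$W_K(\lambda t)=\lambda^sW_K(t)+o(w(t))$ for every $K$ and every $\lambda>0$.*

*Proof.* Choose $R$ so that $RI$ contains the supports of all the test functions $\chi=\psi^e(\cdot-a-k)$ occurring in $T_K$. They annihilate $\Pi$, so (2.3) gives $T_K\le CM_{R,R}$. By (3.4) and Theorem 2.3(a), $W_K=O(w)$.

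Fix $\varepsilon>0$. Replace $[0,1]^d$ in the definition of $T_K$ by a finite net. By uniform continuity of $\psi^e$ and (2.3), this changes $T_K$ by an arbitrarily small multiple of $M_{R,R}$. For a fine enough net, $W_K(t)$ changes by at most $\varepsilon w(t)$ when $t$ is small.

Only finitely many test functions $\chi$ remain. Divide $\mathbb R^d$ into cubes $J$ of side $\delta$. In each cube take a scaled copy of a fixed set of nodes that is unisolvent for $\Pi$. In $\int_JF\chi$, replace $F$ by its interpolating polynomial. The error is the integral of $F$ against a measure on $J$ that annihilates $\Pi$ and has total variation at most $C\int_J|\chi|$. By (2.4), for $F=f_{x,t}$ the sum of these errors has $L^p(dx)$ norm at most $C\|\chi\|_1w(\delta t)$.

Since $w(\delta t)/w(t)\to\delta^s$ and $s>0$, a small $\delta$ gives
$$|W_K(t)-D(t)|\le2\varepsilon w(t)\quad\text{for small }t .$$
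Here $D$ is as in Theorem 2.3(b), and $\Theta$ is a minimum of maxima of absolute values of linear forms. That theorem yields
$$\limsup_{t\to0}\frac{|W_K(\lambda t)-\lambda^sW_K(t)|}{w(t)}\le4\lambda^s\varepsilon .$$
Now let $\varepsilon\to0$. $\square$

*Proof of Theorem 3.1.* Suppose that $b_{j_n}=o(w(t_n))$ along a sequence $t_n=2^{-j_n}\to0$. Enumerate the functionals $F\mapsto T_K(F(\lambda\,\cdot))$, for $K\in\mathbb N$ and rational $\lambda>0$, as $S_1,S_2,\dots$. By (3.5) and Lemma 3.5,
$$\|S_i(f_{x,t_n})\|_{L^p(dx)}=o(w(t_n))\quad\text{for each }i .$$
So we can choose integers $i_n\to\infty$ slowly enough that $\Sigma_n=i_n\sum_{i\le i_n}S_i$ satisfies $\|\Sigma_n(f_{x,t_n})\|_{L^p(dx)}\le w(t_n)$ for large $n$.

Take $\varepsilon>0$ with $\rho=s-2\varepsilon>0$ and $\sigma=s+2\varepsilon<r$. Since $w$ is bounded and regularly varying, Potter's bounds [2, Thm. 1.5.6] give
$$w(\lambda t)\le C\max\{\lambda^{s-\varepsilon},\lambda^{s+\varepsilon}\}\,w(t)$$
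for all $\lambda>0$ and all small $t$. Define
$$\mathcal N(F)=\sum_{l\ge0}2^{-l\sigma}M_{2^l,2^l}(F)+\sum_{l,k\ge0}2^{k\rho-l}M_{2^l,2^{-k}}(F).$$
By (3.4) and Minkowski's inequality, there is $C_1$ such that for large $n$
$$\|(\mathcal N+\Sigma_n)(f_{x,t_n})\|_{L^p(dx)}<C_1w(t_n)=C_1\|M_{1,1}(f_{x,t_n})\|_{L^p(dx)} .$$
Hence some point $x_n$ satisfies $(\mathcal N+\Sigma_n)(f_{x_n,t_n})<C_1M_{1,1}(f_{x_n,t_n})$. Let $q_n\in\Pi$ be a best approximation of $f_{x_n,t_n}$ in $L^p(I)$, and put
$$F_n=\frac{f_{x_n,t_n}-q_n}{M_{1,1}(f_{x_n,t_n})}.$$
All our functionals are positively homogeneous and are unchanged by adding an element of $\Pi$. Therefore
$$M_{1,1}(F_n)=1,\qquad\mathcal N(F_n)\le C_1,\qquad S_i(F_n)\to0\ \text{ for each }i. \tag{3.6}$$

We show that $(F_n)$ is precompact in $L^p(RI)$ for each $R=2^l$. By (2.3) it is bounded in $L^p(I)$. By (2.3) and the first sum in $\mathcal N$, each $F_n$ lies within a bounded $L^p(RI)$ distance of some element of $\Pi$. These polynomials are bounded in $L^p(I)$, and hence in $L^p(RI)$. So $(F_n)$ is bounded in $L^p(RI)$.

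Now apply (2.3) on the cubes of side $2^{-k}$ that partition $RI$, and use the second sum in $\mathcal N$. Every $F_n$ lies within $C_R2^{-k\rho}$ of one finite-dimensional space of piecewise polynomials. This proves precompactness.

A subsequence thus converges in $L^p_{\rm loc}$ and almost everywhere to some $F$. The functions $F_n$ belong to the definable family $\{cf(x+t\,\cdot)-q:\ q\in\Pi\}$, with parameters $c,x,t,q$. By (O5) we may take $F$ definable.

Passing to the limit in (3.6), we get
$$M_{1,1}(F)=1,\qquad M_{R,R}(F)\le C_1R^\sigma\ \ (R=2^l),\qquad S_i(F)=0\ \text{ for all }i .$$
The third property says that $F(\lambda\,\cdot)$ is hidden for every rational $\lambda>0$, and so, by closedness, for every $\lambda>0$. The second property and (2.3) give (3.2). Lemma 3.4 now shows that $F\in\Pi$. This contradicts $M_{1,1}(F)=1$. $\square$

**Corollary 3.6.** (a) *If $f$ satisfies* (A) *with $p=2$ and $s_2^*<r$, then $\sum_{l\ge j}\|\beta_{l\cdot}\|_2^2\le C\|\beta_{j\cdot}\|_2^2$ for large $j$.*

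(b) *Let $f$ be a continuous, compactly supported, semialgebraic or subanalytic density with $s=s^*_\infty<r$. Then $s>0$, $f\in B^s_{\infty\infty}$, and $\|f-P_jf\|_\infty\asymp b_j\asymp2^{-js}$ for large $j$.*

*Proof.* Part (a) follows from Theorem 3.1 and Parseval's identity. In (b), the modulus $w$ is subanalytic and tends to zero. Its Puiseux expansion gives $w(t)\sim ct^\alpha$ with $c,\alpha>0$. So (A) holds, $\alpha=s$, and $\ell$ has a positive limit. $\square$

Part (a) is the wavelet form of the polished tail condition of [23]. For $d=1$, part (b) gives Condition 3 of [14].

**Remark 3.7.** By the triangle inequality, the conclusions of Theorems 2.3(a) and 3.1 persist for $f+g$, where $f$ is as in Theorem 3.1 and $g$ is any function with $s_p^*(g)>s^*_p(f)$. A function from [12, Cor. 3.3] is such a sum, with $f$ piecewise polynomial. So that corollary holds without its assumption on the zeros of $\psi$. Under that assumption, [4] also treats jumps of the derivative of order $N-1$, which lie outside our range.

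## 4. Estimation

Let $X_1,X_2,\dots$ be i.i.d. with density $f$, and let $\hat\beta^e_{jk}=n^{-1}\sum_{i\le n}\psi^e_{jk}(X_i)$. For a level $j=j_n$, the $d$-dimensional version of the estimator of [12], truncated at $r$, is
$$\hat s_p=\min\Big\{r,\ \frac{-\log_2\|\hat\beta_{j\cdot}\|_p}{j}+\frac dp-\frac d2\Big\}.$$

**Theorem 4.1.** *Let $f$ be a tame density on $\mathbb R^d$ with $\mathbf E|X_1|^\eta<\infty$ for some $\eta>0$.*

(a) *Let $2\le p\le\infty$, $f\in L^p$, $s_p^*>0$, and $j_n=\lfloor\log_2n/(2(r+d-d/p))\rfloor$. Then $\hat s_p\to\min\{s_p^*,r\}$ almost surely.*

(b) *Let $j_n\uparrow\infty$ with $j_n=o(\log n)$. Then almost surely $\hat s_p\to\min\{s_p^*,r\}$ simultaneously for all $p\in[1,\infty]$ such that $f\in L^p$ and $s_p^*>0$.*

*Proof.* Let $\hat b_j=2^{jd(1/2-1/p)}\|\hat\beta_{j\cdot}\|_p$. Then $|\hat b_j-b_j|\le Y_{n,j}$, where
$$Y_{n,j}=2^{jd(1/2-1/p)}\|\hat\beta_{j\cdot}-\beta_{j\cdot}\|_2\ \text{ in (a)},\qquad Y_{n,j}=2^{jd/2}\|\hat\beta_{j\cdot}-\beta_{j\cdot}\|_1\ \text{ in (b)}.$$
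We claim that $\mathbf EY_{n,j_n}\le C2^{-rj_n}$. Since $\sum_{e,k}(\psi^e_{jk})^2\le C2^{jd}$, we have
$$\mathbf E\|\hat\beta_{j\cdot}-\beta_{j\cdot}\|_2^2\le C2^{jd}/n .$$
This proves the claim in case (a).

In case (b), at most $C(2^jR)^d$ wavelets of level $j$ meet the ball $\{|x|\le R\}$, for $R\ge1$. Apply the Cauchy–Schwarz inequality to these, and the moment assumption to the rest. This gives
$$\mathbf E\|\hat\beta_{j\cdot}-\beta_{j\cdot}\|_1\le C2^{jd}R^{d/2}n^{-1/2}+C2^{jd/2}R^{-\eta}.$$
Take $R=n^{1/(2d)}$. The claim follows because $j_n=o(\log n)$.

For each value $j$ taken by the sequence, let $n_j$ be the first $n$ with $j_n=j$. The norm of a centred sample mean is a reverse submartingale in $n$. So Doob's inequality gives
$$\mathrm P\Big(\sup_{n\ge n_j}Y_{n,j}>j^22^{-rj}\Big)\le Cj^{-2}.$$
By the Borel–Cantelli lemma, almost surely $|\hat b_j-b_j|\le j^22^{-rj}$ for $j=j_n$ and all large $n$. In case (b) the exceptional event does not depend on $p$.

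If $s_p^*<r$, Theorem 3.1 gives $b_j=2^{-j(s_p^*+o(1))}$. Hence $\hat b_j/b_j\to1$ and $\hat s_p\to s_p^*$. If $s_p^*\ge r$, then (2.2) and Theorem 2.3 give $\hat b_j\le2^{-j(r+o(1))}$. Hence $\hat s_p\to r$. $\square$

**Remark 4.2.** The truncation can be removed. Let $\hat s_p^{(r)}$ use the wavelet DB$(r+1)$. Let $\hat r$ be the least $r\le n$ with $\hat s_p^{(r)}<r-\frac12$, or $\hat r=n$ if there is none. If $s_p^*<\infty$, then $\hat r$ is eventually bounded and larger than $s_p^*$. If $s_p^*=\infty$, then $\hat r\to\infty$. So under the assumptions of Theorem 4.1, $\max_{r\le\hat r}\hat s_p^{(r)}\to s_p^*$ almost surely.

Because $w$ is regularly varying, an estimate of its index is enough to bound the bias from the data. Let $\hat f_j$ be the linear wavelet estimator, that is, the empirical version of $P_jf$. Let $J_n$ be finite sets of levels with $\min J_n\to\infty$. Let $v_{n,j}$ be any proposed bounds for the stochastic error, possibly random, and put
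$$\Omega_n=\{\|\hat f_j-P_jf\|_p\le v_{n,j}\ \text{ for all }j\in J_n\}.$$
Take $C_0$ from (2.2) and $\hat s_p$ from Theorem 4.1. Set $A=2^{r+1}C_0+2$ and $\hat\lambda=A^{1/\hat s_p}$, with $\hat\lambda=1$ if $\hat s_p\le0$. Define
$$\hat R_j=C_0\,w(\hat f_j,\hat\lambda2^{-j})+(2^rC_0+1)v_{n,j}.$$
Following Armstrong [1], we choose the level $\hat\jmath\in J_n$ that minimizes the radius $\hat R_j$.

**Theorem 4.3.** *Let the density $f$ satisfy* (A). *Almost surely, for all sufficiently large $n$ for which $\Omega_n$ occurs,*
$$\|\hat f_{\hat\jmath}-f\|_p\ \le\ \hat R_{\hat\jmath}\ \le\ 3A\min_{j\in J_n}\big(C_0\,w(f,2^{-j})+v_{n,j}\big).$$

*Proof.* By Theorem 4.1, $\hat\lambda\to A^{1/s}$ almost surely. Regular variation holds locally uniformly in $\lambda$ [2, Thm. 1.5.2]. So for large $n$ and all $t=2^{-j}$ with $j\in J_n$,
$$\tfrac12A\,w(t)\le w(\hat\lambda t)\le2A\,w(t).$$
On $\Omega_n$ we have $\|\hat f_j-f\|_p\le C_0w(t)+v_{n,j}$ by (2.2). Therefore
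$$|w(\hat f_j,\hat\lambda t)-w(f,\hat\lambda t)|\le2^r(C_0w(t)+v_{n,j}).$$
Since $A/2-2^rC_0=1$, these inequalities give
$$C_0w(t)+v_{n,j}\le\hat R_j\le3A\,(C_0w(t)+v_{n,j})$$
for every $j\in J_n$. Both assertions follow. $\square$

**Remark 4.4.** The constant $3A$ does not depend on $f$ or on its smoothness. If $s_p^*<r$, Theorem 3.1 shows that $w(f,2^{-j})$ has the order of the true bias.

For example, let $p=\infty$, and let $f$ be supported in $[0,1]^d$ with a known upper bound. Take
$$J_n=\{j:\log n\le2^{jd}\le n/\log n\},\qquad v_{n,j}=c\,(2^{jd}\log n/n)^{1/2},$$
with $c$ large. By Bernstein's inequality, $\Omega_n$ then holds eventually, almost surely. For densities as in Corollary 3.6(b), the resulting band eventually contains $f$ and has width $O((\log n/n)^{s/(2s+d)})$.

These statements hold for each fixed density. We do not claim uniform coverage over all tame densities, so there is no conflict with the lower bounds of [1, 17].

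## 5. Mixtures of two tame densities

A mixture of densities definable in one structure is tame. For two different structures this can fail, and estimation then becomes impossible.

We use a theorem of Rolin, Speissegger and Wilkie [21]: the restriction to $[-1,1]$ of any function in $C^\infty(\mathbb R)$ is a sum of two smooth tame functions. The topological obstruction to consistency used below is classical; see [8, 16].

**Theorem 5.1.** *Let $1\le p\le\infty$. Let $\mathcal M$ be the class of Hölder continuous densities on $\mathbb R$, supported in $[-1,1]$, that are mixtures of two tame densities. No sequence of estimators converges in probability to $\min\{s^*_p(f),2\}$ for every $f\in\mathcal M$. In particular, $s_p^*$ cannot be estimated consistently on $\mathcal M$.*

*Proof.* Take a smooth $\chi\ge0$, compactly supported in $(\frac12,2)$, with $\sum_{k\in\mathbb Z}\chi(2^kv)=1$ for $v>0$. For $\omega\in\{0,1\}^{\mathbb N}$ put
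$$u_\omega(v)=e^{-1/(2v)}\sum_{k\ge1}\omega_k\chi(2^kv)\quad(v>0),\qquad u_\omega(v)=0\quad(v\le0).$$
Then $u_\omega\in C^\infty(\mathbb R)$. Let $v(x)=1/\log(e/|x|)$, with $v(0)=0$, and define
$$f_\omega(x)=c_\omega(1-x^2)^2\big(1+u_\omega(v(x))\big)\quad(|x|\le1),\qquad f_\omega(x)=0\quad(|x|>1),$$
where $c_\omega$ is the normalizing constant. Since $|f_\omega'(x)|\le C|x|^{-1/2}$, this density is Hölder continuous.

Write $u_\omega=u_1+u_2$ on $[-1,1]$, with $u_1,u_2$ smooth and tame. By moving a polynomial from one summand to the other, we may assume $|u_1|\le\frac14$. Then both functions $(1-x^2)^2(\frac12+u_i(v(x)))$ are positive on $(-1,1)$, and they are tame by (O4). So $f_\omega\in\mathcal M$.

If $\omega$ is eventually zero, then $f_\omega$ is smooth except for jumps of its second derivative at $\pm1$. Thus $s_p^*=2+1/p$. If $\omega$ is eventually one, then $u_\omega(v(x))=|x/e|^{1/2}$ near zero. Thus $s_p^*=\frac12+\frac1p\le\frac32$. Both kinds of sequences are dense in $\{0,1\}^{\mathbb N}$, so the function $\omega\mapsto\min\{s_p^*(f_\omega),2\}$ has no point of continuity.

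Suppose that $T_n$ are consistent estimators. We may assume that they take values in $[0,2]$. The map $\omega\mapsto f_\omega$ is continuous into $L^1$, so each function $\omega\mapsto\mathbf E_{f_\omega}T_n$ is continuous. These functions converge pointwise to $\min\{s_p^*(f_\omega),2\}$. By Baire's theorem the limit has a point of continuity, which is a contradiction. $\square$
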